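\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{exm}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\LL}{\mathcal L}

\begin{document}
\title[Cycle types and Hamming balls]{Recovering the Cycle Type of a Permutation from Intersections of Hamming Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sequence reconstruction for permutations under the Hamming metric is governed by the size $\omega_{n,r}(\pi)$ of the intersection of the balls of radius $r$ centered at the identity and at $\pi\in S_n$. This number depends only on the cycle type of $\pi$. We ask whether, conversely, these numbers determine the cycle type.

We prove that they do if and only if $n\notin\{4,6\}$, and that three radii then suffice. For fixed $t\ge3$ and large $n$, the single radius $n-t$ suffices. For fixed $r$, the number $\omega_{n,r}(\pi)$ is a polynomial in $n$. For large $d$, this polynomial separates the cycle types with exactly $d$ moved points once $2r-d$ exceeds a constant multiple of $\sqrt{d\log d}$. It fails to do so when $2r-d\le d^{1/4}/(3\sqrt{\log d})$.
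\end{abstract}
\maketitle

\section{Introduction and Results}

In Levenshtein's sequence reconstruction problem \cite{Lev}, the number of distinct noisy copies needed to identify a sequence is one more than the largest intersection of two error balls. For permutations under the Hamming metric, the relevant numbers are
\[
\omega_{n,r}(\pi):=|B_r^n(I_n)\cap B_r^n(\pi)|,\qquad \pi\in S_n,
\]
where $I_n$ is the identity and $B_r^n(\pi)$ is the ball of radius $r$ about $\pi$. Wang and Konstantinova \cite[Lemmas 3 and 7]{WK} showed that $\omega_{n,r}(\pi)$ is determined by the cycle type of $\pi$, but not by the distance between the centers.

Wang, Fu and Konstantinova \cite{WFK} found the maximum of $\omega_{n,r}(\pi)$ over $\pi\ne I_n$ for $r\le4$, and Abdollahi et al.\ \cite{A} found it for $r\in\{5,6,7\}$. The algorithm of \cite{A} attaches a polynomial in $n$ to each cycle type. In each of the three resulting lists, only constant polynomials are repeated. This suggests an inverse question, which does not seem to have been considered: \emph{do the intersection sizes determine the cycle type, and which radii are needed?} Our first theorem settles the first part for every $n$, the cases $n\le2$ being trivial. Cycle types are written as lists of cycle lengths.

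\begin{thm}\label{three}
Let $n\ge3$. Two non-conjugate permutations $\pi,\pi'\in S_n$ satisfy $\omega_{n,r}(\pi)=\omega_{n,r}(\pi')$ for all $r\in\{n-1,n-2,n-3\}$ if and only if one of the following holds:
\begin{itemize}
\item[(i)] $n=4$ and their cycle types are $(1,1,2)$ and $(2,2)$;
\item[(ii)] $n=6$ and their cycle types are two of $(6)$, $(2,4)$ and $(2,2,2)$.
\end{itemize}
In these cases equality holds for every $r$. The two radii $n-1$ and $n-2$ separate all conjugacy classes of $S_n$ if and only if $n$ is odd.
\end{thm}

For large $n$, one number is enough.

\begin{thm}\label{one}
For every integer $t\ge3$ there is $n_0(t)$ such that, for $n\ge n_0(t)$, the function $\omega_{n,n-t}$ takes different values on different conjugacy classes of $S_n$.
\end{thm}

By Theorem \ref{three}, this is false for $t=1,2$. We then turn to the polynomials of \cite{A}. If $\pi$ moves $d$ points and $r<d/2$, its polynomial is zero. For given $d$, a radius only slightly above $d/2$ already reveals the whole cycle type, although the excess must grow at least like a power of $d$.

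\begin{thm}\label{poly}
There is an absolute constant $\kappa$ such that the following hold for all sufficiently large $d$.
\begin{itemize}
\item[(i)] If $2r-d\ge\kappa\sqrt{d\log d}$, then non-conjugate permutations that both move exactly $d$ points have different polynomials $n\mapsto\omega_{n,r}$.
\item[(ii)] There are two non-conjugate permutations, both moving exactly $d$ points, whose polynomials coincide for every $r$ with $2r-d\le d^{1/4}/(3\sqrt{\log d})$.
\end{itemize}
\end{thm}

Our starting point is a two-variable form of Touchard's count of the permutations discordant with two given ones \cite{T}; see \cite[Chapters 7 and 8]{R}. McKay and Wanless \cite{MW} used rook polynomials to find the two-row Latin rectangles with the most and the fewest extensions, which is the extremal problem for $\omega_{n,n-1}$ on derangements. The comparison of cycle types by merging cycles belongs to this line of work. Proposition \ref{ties} finds all coincidences between values of $\omega_{n,n-1}$ for $n\ge5$. Theorem \ref{poly}(i) uses an inequality of Borwein, Erd\'elyi and K\'os \cite{BEK}. Theorem \ref{poly}(ii) uses the Prouhet--Tarry--Escott problem \cite{BI}, which Krasikov and Roditty \cite{KR} connected to a different reconstruction problem.

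\section{Preliminaries}

As in \cite{A}, $i^\sigma$ is the image of $i$ under $\sigma$, and $M(\sigma)$ is the set of points moved by $\sigma$. The Hamming distance between $\sigma$ and $\pi$ is $|M(\sigma\pi^{-1})|$. Our $\omega_{n,r}(\pi)$ is written $|\Omega_{n,r}(\pi)|$ in \cite{A}. We denote the number of derangements of $k$ points by $D_k$, with $D_0=1$.

Let $x,X,Y$ be indeterminates, and put $u=X-1$ and $v=Y-1$. Define $\alpha,\beta$ by $\alpha+\beta=x+u+v$ and $\alpha\beta=uv$, and put
\[
C_s:=\alpha^s+\beta^s\quad(s\ge0),\qquad F:=x+XY-1=C_1+uv.
\]
These are polynomials in $x,X,Y$, and their \emph{degree} means the degree in $x$. We have $C_0=2$ and
\begin{equation}\label{merge}
C_pC_q=C_{p+q}+(uv)^qC_{p-q}\qquad(p\ge q\ge0).
\end{equation}
To \emph{merge} two factors of a product is to replace them by the single $C_s$ of the same total degree. If the non-trivial cycles of $\pi\in S_n$ have lengths $c_1,\dots,c_m$ with sum $d$, put
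\[
R_\pi:=C_{c_1}\cdots C_{c_m},\qquad \Theta_\pi:=F^{n-d}R_\pi.
\]
Let $\LL$ be the linear map that replaces $x^k$ by $k!$ and treats all other indeterminates as constants.

\begin{lem}\label{rook}
For $\sigma\in S_n$, let $a(\sigma)$ and $b(\sigma)$ count the points of $M(\pi)$ at which $\sigma$ agrees with $I_n$ and with $\pi$, respectively. Let $c(\sigma)$ count the fixed points of $\sigma$ outside $M(\pi)$. Then
\[
\sum_{\sigma\in S_n}X^{a(\sigma)}Y^{b(\sigma)}Z^{c(\sigma)}=\LL\big((x+Z-1)^{n-d}R_\pi\big).
\]
\end{lem}

\begin{proof}
Expand the left side in $u$, $v$ and $Z-1$. It becomes a sum over placements of non-attacking rooks on the cells $(i,i)$ and $(i,i^\pi)$. These cells have weights $u$ and $v$ if $i\in M(\pi)$, and the remaining diagonal cells have weight $Z-1$. A placement with $k$ empty rows extends to $k!=\LL(x^k)$ permutations, so we give each empty row the weight $x$.

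Different cycles of $\pi$ contribute independent factors, and a fixed point contributes $x+Z-1$. In a cycle of length $s\ge2$, the only restriction is that a rook on $(i,i^\pi)$ excludes a rook on $(i^\pi,i^\pi)$. The cycle therefore contributes the trace of $\left(\begin{smallmatrix}x+u&v\\x&v\end{smallmatrix}\right)^s$, which is $C_s$.
\end{proof}

For $t\ge1$, let $W_t(\Theta)$ be the sum of the coefficients of $X^aY^b$ in $\LL(\Theta)$ over $a,b<t$. Taking $Z=XY$ in Lemma \ref{rook}, we see that $W_t(\Theta_\pi)$ counts the permutations lying in neither ball of radius $n-t$. Hence
\begin{equation}\label{diff}
\omega_{n,n-t}(\pi)-\omega_{n,n-t}(\pi')=W_t(\Theta_\pi-\Theta_{\pi'}).
\end{equation}
If $q\ge1$ and $\LL(\Theta)=K=\sum K_{ab}X^aY^b$, then
\begin{equation}\label{W}
\begin{split}
W_t((uv)^q\Theta)&=[X^{t-1}Y^{t-1}]\,(1-X)^{q-1}(1-Y)^{q-1}K\\
&=\sum_{a,b<t}(-1)^{a+b}\binom{q-1}{t-1-a}\binom{q-1}{t-1-b}K_{ab}.
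\end{split}
\end{equation}

The following notation is used whenever two non-conjugate permutations $\pi,\pi'\in S_n$ are compared. Cancel their common cycle lengths, with multiplicity and including fixed points. Let $\Psi$ be the product of the corresponding factors of $\Theta_\pi$. What remains is a pair of partitions $\lambda,\lambda'$ of the same integer $N$, with no common part. Let $j$ be the smallest part of either. We always assume that $j$ belongs to $\lambda$. Then all parts of $\lambda'$ exceed $j$, so $\lambda$ has at least two parts and $N\ge2j$.

\section{Recovery of the cycle type from three radii}

In this section we list the pairs that the radius $n-1$ fails to separate, and then prove Theorem \ref{three} by testing them at the next two radii.

Put $E:=W_1$. In computing $E$ we may set $X=Y=0$, and then
\begin{equation}\label{rules}
\begin{gathered}
C_pC_q=C_{p+q}+C_{|p-q|},\qquad FC_p=C_{p+1}+C_p+C_{|p-1|},\\
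F^2=C_2+2C_1+\tfrac32C_0.
\end{gathered}
\end{equation}
The numbers $U_k:=E(C_k)$ are the m\'enage numbers, and $U_0,\dots,U_5$ are $2,-1,0,1,2,13$. Their classical recurrence \cite[Chapter 8]{R},
\[
(k-2)U_k=k(k-2)U_{k-1}+kU_{k-2}+4(-1)^{k+1},
\]
gives $U_k\ge kU_{k-1}$ for $k\ge6$. Thus $U_k-1\ge k!/10$ for $k\ge5$.

\begin{lem}\label{bounds}
Let $\Phi$ be a possibly empty product of factors from $\{F,C_2,C_3,\dots\}$. Let $s\ge0$ and $k=s+\deg\Phi$.
\begin{itemize}
\item[(i)] $E(\Phi C_s)\le2D_k$, and $E(\Phi C_s)\ge0$ if $\Phi\ne1$.
\item[(ii)] If $\Phi\ne1$ is multiplied by two factors from $\{F,C_1,C_2,\dots\}$, then merging these two factors does not increase $E$.
\item[(iii)] $E(\Phi C_s)\ge U_k-1$ if $k\ge3$.
\end{itemize}
\end{lem}

\begin{proof}
For $\tau\in S_l$, the number $E(\Theta_\tau)$ counts the permutations that disagree everywhere with both $I_l$ and $\tau$, so it lies between $0$ and $D_l$. This proves (i) for $s\ne1$. For $s=1$ we have $E(\Phi C_1)=E(\Phi F)-E(\Phi)\le D_k$. If $\Phi\ne1$, inserting a new point after the point $1$ in the cycle notation maps the set counted by $E(\Phi)$ injectively into the set counted by $E(\Phi F)$. This completes (i). Part (ii) follows from (i) and \eqref{rules}.

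For (iii), discard the factor $C_0$ if $s=0$; this does not increase $E$. By (ii) we may then merge factors, beginning with $C_1$ if it is present, until at most two remain. By \eqref{rules}, the resulting value is $U_k$, or $U_k+U_i$ for some $i$, or $U_k+U_{k-1}+U_{k-2}$. The only negative m\'enage number is $U_1=-1$.
\end{proof}

For each pair in Table \ref{T1}, identity \eqref{merge} gives $\Theta_\pi-\Theta_{\pi'}=(uv)^j\Theta$, with $\Theta$ as shown. The column $K=\LL(\Theta)$ follows from $C_2C_1=C_3+uvC_1$, from $\LL(C_1)=X+Y-1$, and from the following cases of Lemma \ref{rook}:
\begin{gather*}
\LL(F)=XY,\qquad \LL(C_2)=X^2+Y^2,\qquad \LL(C_3)=1+3XY+X^3+Y^3,\\
\LL(FC_2)=2X+2Y+X^3Y+XY^3,\\
\LL(C_4)=2+4X+4Y+2X^2+2Y^2+4X^2Y+4XY^2+X^4+Y^4.
\end{gather*}
The last column is $W_2(\Theta_\pi-\Theta_{\pi'})=K_{11}-(j-1)(K_{10}+K_{01})$, by \eqref{W}.

\begin{table}[ht]
\caption{Eight families of pairs, $j\ge2$. Dots denote terms of total degree at least $3$ in $X,Y$.}\label{T1}
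\footnotesize\setlength{\tabcolsep}{3pt}
\begin{tabular}{clllll}
\toprule
&$\pi$&$\pi'$&$\Theta$&$K$&$W_2$\\
\midrule
1&$(j,j+2)$&$(2j+2)$&$C_2$&$X^2+Y^2$&$0$\\
2&$(2,j,j)$&$(2,2j)$&$2C_2$&$2X^2+2Y^2$&$0$\\
3&$(1,j,j)$&$(1,2j)$&$2F$&$2XY$&$2$\\
4&$(1,j,j+2)$&$(1,2j+2)$&$FC_2$&$2X+2Y+\cdots$&$4-4j$\\
5&$(1,j,j+2)$&$(1,j+1,j+1)$&$F(C_2-2uv)$&$2X+2Y-2XY+\cdots$&$2-4j$\\
6&$(1,2,j,j)$&$(1,2,2j)$&$2FC_2$&$4X+4Y+\cdots$&$8-8j$\\
7&$(2,j,j+1)$&$(2,2j+1)$&$C_2C_1$&$2X+2Y-X^2-Y^2+\cdots$&$4-4j$\\
8&$(j,j+4)$&$(j+2,j+2)$&$C_4-2(uv)^2$&$8X+8Y-8XY+\cdots$&$8-16j$\\
\bottomrule
\end{tabular}
\end{table}

\begin{prop}\label{ties}
Let $n\ge5$. Non-conjugate $\pi,\pi'\in S_n$ satisfy $\omega_{n,n-1}(\pi)=\omega_{n,n-1}(\pi')$ if and only if their cycle types form a pair of Table \ref{T1} or one of the four pairs
\begin{equation}\label{spor}
\begin{gathered}
\{(2,2,2),(6)\},\qquad\{(1,2,2,2),(1,6)\},\\
\{(1,2,2,2),(1,3,3)\},\qquad\{(2,3,3),(4,4)\}.
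\end{gathered}
\end{equation}
\end{prop}

\begin{proof}
Put $\varepsilon=E(\Theta_\pi)-E(\Psi C_N)$ and $\varepsilon'=E(\Theta_{\pi'})-E(\Psi C_N)$. By \eqref{diff}, we must decide when $\varepsilon=\varepsilon'$.

Merging the parts of $\lambda'$ one at a time turns $\Theta_{\pi'}$ into $\Psi C_N$. By Lemma \ref{bounds}(i), a merge with smaller part $q$ lowers $E$ by at most $2D_{n-2q}$, and here $q>j$. By Lemma \ref{bounds}(ii), merging all parts of $\lambda$ except one part $j$ does not increase $E(\Theta_\pi)$.

\smallskip\noindent\emph{Case 1: $j=1$.}
We have $E(\Theta_\pi)\ge E(\Psi FC_{N-1})$; for $\lambda=(1,1)$ this follows from $F^2=FC_1+uvF$. By \eqref{rules} and Lemma \ref{bounds}(iii),
\[
\varepsilon\ge(U_{n-1}-1)+(U_{n-2}-1).
\]
If $n=5$, then $\varepsilon\ge1$, while $\varepsilon'\le0$ because $D_1=0$. If $n\ge6$, then $\lambda'$ needs at most $n/2-1$ merges, so
\[
\varepsilon'\le(n-2)(n-4)!<(n-1)!/10\le\varepsilon.
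\]

\smallskip\noindent\emph{Case 2: $j\ge2$ and $k:=n-2j\ge5$.}
Now $E(\Theta_\pi)\ge E(\Psi C_jC_{N-j})$, so $\varepsilon\ge E(\Psi C_{N-2j})\ge k!/10$. The partition $\lambda'$ has at most $(k+2j)/(j+1)\le(k+4)/3$ parts. Also $D_i\le\frac38(k-2)!$ for all $i\le k-2$. Hence
\[
\varepsilon'\le\frac{k+1}{4}(k-2)!<\frac{k!}{10}\le\varepsilon.
\]

\smallskip\noindent\emph{Case 3: $j\ge2$ and $n-2j\le4$.}
Put $s=N-2j$ and $V_i=E(\Psi C_i)$, so that $s+\deg\Psi\le4$. For $\deg\Psi\le3$, the rules \eqref{rules} give the values in Table \ref{T2}. For $\deg\Psi=4$ we have $s=0$, and $V_0>0$ by Lemma \ref{bounds}(iii).

\begin{table}[ht]
\caption{The numbers $V_i=E(\Psi C_i)$ for $i+\deg\Psi\le4$.}\label{T2}
\begin{tabular}{crrrrrrr}
\toprule
$\Psi$&$1$&$F$&$F^2$&$C_2$&$F^3$&$FC_2$&$C_3$\\
\midrule
$V_0$&2&0&2&0&4&0&2\\
$V_1$&$-1$&1&1&0&7&4&2\\
$V_2$&0&0&4&4&&&\\
$V_3$&1&3&&&&&\\
$V_4$&2&&&&&&\\
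\bottomrule
\end{tabular}
\end{table}

Since $N\le2j+4<3(j+1)$, the partition $\lambda'$ has at most two parts. If it has one, then $\varepsilon'=0$. If it has two, with difference $s'$, then $\varepsilon'=V_{s'}$, where $s'<s$ and $s'\equiv s\pmod2$.

Suppose that $\lambda$ has two parts. Then $\varepsilon=V_s$. The six zeros of Table \ref{T2} give rows 1--4, 6 and 7 of Table \ref{T1}. The only equalities $V_s=V_{s'}$ of the required kind are $V_2=V_0$ for $\Psi=F$ and $V_4=V_0$ for $\Psi=1$. They give rows 5 and 8.

Suppose that $\lambda$ has at least three parts. Then $j\le s\le4$, and the possibilities are as follows.
\begin{itemize}
\item If $s=2$, then $\lambda=(2,2,2)$, $\varepsilon=3V_2$ and $\varepsilon'\in\{0,V_0\}$. Equality gives the first three pairs of \eqref{spor}.
\item If $s=3$, then $\lambda$ is $(2,2,3)$ or $(3,3,3)$, and $\varepsilon$ is $2V_3+V_1$ or $3V_3$, respectively. For $\Psi\in\{1,F\}$, neither equals $0$ or $V_1$.
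\item If $s=4$, then $\Psi=1$ and $\varepsilon'\in\{0,2\}$. The partition $\lambda$ is $(2,2,4)$, $(2,3,3)$, $(2,2,2,2)$, $(3,3,4)$ or $(4,4,4)$. By \eqref{rules}, $\varepsilon$ is $6$, $2$, $14$, $4$ or $6$, respectively. Equality gives the last pair of \eqref{spor}.
\end{itemize}
Conversely, these computations give equality for the pairs \eqref{spor}, and $K_{00}=0$ in every row of Table \ref{T1}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{three}}:
For $n=3$, the types $(1,1,1)$, $(1,2)$, $(3)$ have $E=2,0,1$. For $n=4$, the types $(1,1,1,1)$, $(1,1,2)$, $(1,3)$, $(2,2)$, $(4)$ have $E=9,4,3,4,2$. Both $(1,1,2)$ and $(2,2)$ have $\omega_{4,2}=2$ and $\omega_{4,1}=\omega_{4,0}=0$. This settles $n\le4$.

Let $n\ge5$. Only the pairs of Proposition \ref{ties} need to be examined. Rows 3--8 of Table \ref{T1} are separated by the radius $n-2$. So are the last three pairs of \eqref{spor}. Indeed, passing through the type $(1,2,4)$ or $(2,6)$ and using Table \ref{T1}, we find the differences $-8-4$, $-8-6$ and $0-24$.

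There remain rows 1 and 2 and the pair $\{(2,2,2),(6)\}$. For the latter, $j=2$ and $C_2^3-C_6=3(uv)^2C_2$. In all three cases $n=2j+2$, and $\Theta_\pi-\Theta_{\pi'}$ is a positive multiple of $(uv)^jC_2$. By \eqref{W},
\[
W_t((uv)^jC_2)=2\binom{j-1}{t-1}\binom{j-1}{t-3}.
\]
This vanishes for $t\le2$, and it vanishes for all $t$ if $j=2$. It is positive if $t=3$ and $j\ge3$. Finally, row 1 occurs for every even $n\ge6$, which gives the last assertion.
\qed

\begin{exm}
In $S_7$, the types $(1,6)$, $(1,2,4)$, $(1,2,2,2)$ and $(1,3,3)$ agree at radius $6$. By the proof above, the last three differ from the first at radius $5$ by $-4$, $-12$ and $2$. The polynomials listed in \cite{A} confirm this: they give the common value $2004$ at radius $6$, and $354$, $350$, $342$, $356$ at radius $5$.
\end{exm}

\section{Recovery of the cycle type from a single radius}

In this section $t\ge3$ is fixed, and constants may depend on $t$. We estimate the effect of one merge on $W_t$ and deduce Theorem \ref{one}.

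\begin{lem}\label{step}
Let $q\ge1$, and let $\Theta$ be a product of factors from $\{F,C_1,C_2,\dots\}$ of total degree $k$. Then $W_t((uv)^q\Theta)=O(k!\,q^{2t-2})$. Moreover, there are $c>0$ and $k_0$, depending only on $t$, such that $W_t((uv)^q\Theta)\ge c\,k!\,q^{2t-2}$ whenever $k\ge k_0$.
\end{lem}

\begin{proof}
Let $X,Y$ be complex numbers of modulus at most $1$. For $s\ge1$, the factorization of the Chebyshev polynomials gives
\[
C_s=\prod_{l=1}^s\Big(x+u+v-2\sqrt{uv}\cos\frac{(2l-1)\pi}{2s}\Big).
\]
So $\Theta=\prod_{l=1}^k(x+\xi_l)$ with $|\xi_l|\le8$. If $F$ occurs $\theta k$ times, the mean of the $\xi_l$ is
\[
\bar\xi=\theta(XY-1)+(1-\theta)(X+Y-2).
\]
We have $\LL(\Theta)/k!=\sum_{i\le k}p_i/i!$, where $p_i$ is the mean of the products of $i$ of the $\xi_l$ with distinct indices. Here $|p_i|\le8^i$, and $p_i=\bar\xi^{\,i}+O_i(1/k)$ for fixed $i$. Hence $\LL(\Theta)/k!$ is bounded, and it equals $\exp(\bar\xi)+o(1)$ uniformly as $k\to\infty$. By Cauchy's estimates, the same holds for each coefficient in $X,Y$.

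Now \eqref{W} gives the upper bound. It also gives, uniformly in $q$ and $\Theta$,
\[
\frac{W_t((uv)^q\Theta)}{k!}=\exp(\theta-2)\sum_{i=0}^{t-1}\frac{\theta^i}{i!}\Big([X^{t-1-i}](1-X)^{q-1}\exp((1-\theta)X)\Big)^2+o(q^{2t-2}).
\]
If $\theta>0$, the term $i=t-1$ is positive. If $\theta=0$, the term $i=0$ is positive, because
\[
(t-1)!\,[X^{t-1}](1-X)^{q-1}\exp(X)=\sum_{l=0}^{t-1}(-1)^l\binom{q-1}{l}\frac{(t-1)!}{(t-1-l)!}
\]
is congruent to $1$ modulo $t-1\ge2$. As $q\to\infty$, the term $i=0$ is asymptotic to $q^{2t-2}/(t-1)!^2$, uniformly in $\theta\in[0,1]$. For each of the finitely many remaining $q$, the sum has a positive minimum on $[0,1]$. So the sum is always at least a positive constant times $q^{2t-2}$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{one}}:
Let $n$ be large and let $\pi,\pi'\in S_n$ be non-conjugate. We transform both $\Theta_\pi$ and $\Theta_{\pi'}$ into $\Psi C_N$. By \eqref{merge}, merging $C_p$ and $C_q$ with $p\ge q$ lowers $W_t$ by $W_t((uv)^q\Theta)$, or by twice this number, where $\Theta$ is a product as in Lemma \ref{step} of degree $n-2q$.

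Suppose that $j=1$. First replace each factor $F=C_1+uv$ belonging to $\lambda$ by $C_1$. Each replacement lowers $W_t(\Theta_\pi)$ by at least $c(n-1)!$. Then merge. Merges with $q=1$ occur only for $\pi$, and they lower $W_t$ further. There are at most $2n$ other merges, and each changes $W_t$ by $O((n-2q)!\,q^{2t-2})=O((n-4)!)$. Hence $W_t(\Theta_\pi)>W_t(\Theta_{\pi'})$.

Suppose that $j\ge2$, and put $k=n-2j$. There are at most $2n/j\le k+4$ merges. Those with $q=j$ occur only for $\pi$, and there is at least one. A merge with $q=j+l$, $l\ge1$, changes $W_t$ by $O((k-2)!\,j^{2t-2})$, since $q\le(l+1)j$ and $(k-2l)!\le(k-2)!/(2l-2)!$. For $k\ge k_0$ we obtain
\[
W_t(\Theta_\pi-\Theta_{\pi'})\ge j^{2t-2}\big(c\,k!-O((k-1)!)\big).
\]
This is positive once $k$ exceeds a constant $k_1$.

Finally suppose that $j\ge2$ and $k\le k_1$. As $n$ is large, $j>n/3$, so $\lambda$ and $\lambda'$ have at most two parts. By \eqref{merge}, $\Theta_\pi-\Theta_{\pi'}=(uv)^j\Theta$, where $\Theta$ is $\Psi C_s$ or $\Psi(C_s-(uv)^{(s-s')/2}C_{s'})$, with $s'<s$ and $s+\deg\Psi=k$. Thus $K=\LL(\Theta)$ lies in a finite set independent of $n$. For each such $K$, the right side of \eqref{W} with $q=j$ is a polynomial in $j$. Since $j>n/3$, it suffices to show that this polynomial is nonzero.

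This is clear if $K_{00}\ne0$. Otherwise $K$ appears in Table \ref{T1}, by Proposition \ref{ties}. In every row, the lowest homogeneous part of $K$ has degree at most $2\le t-1$, and its nonzero coefficients are positive. Its monomials therefore contribute to the highest power of $j$ in \eqref{W} with the same sign, and no other monomial contributes to that power.
\qed

\section{Recovery of the cycle type from a single polynomial}

In this section $r$ is given and $n$ varies, with fixed points added as needed. All permutations considered move exactly $d$ points, and $h:=2r-d$. We first express the coefficients of the polynomial through the signed sums of the cycle lengths, and then prove Theorem \ref{poly}. The letter $e$ always denotes an integer.

Write $R_\pi=\sum R_{a,b}u^av^bx^{d-a-b}$, and put $\Lambda(e,g):=\LL(x^e(x-1)^g)$. By inclusion--exclusion, $\Lambda(e,g)$ counts the permutations of $e+g$ points that move $g$ prescribed points. Inserting a new point into a cycle shows that $\Lambda(e+1,g)\ge g\Lambda(e,g)$.

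\begin{lem}\label{coef}
For $n\ge d$ we have $\omega_{n,r}(\pi)=\sum_{g\ge0}\binom{n-d}{g}A_g(\pi)$, where $A_g(\pi)$ is independent of $n$ and vanishes for $g>r$. If $k:=d+g-r\ge1$, then
\begin{equation}\label{A}
A_g(\pi)=\sum_{\substack{a,b\ge k\\a+b\le d}}(-1)^{a+b}\binom{a-1}{k-1}\binom{b-1}{k-1}R_{a,b}\,\Lambda(d-a-b,g).
\end{equation}
\end{lem}

\begin{proof}
Let $A_g(\pi)$ count the members $\sigma$ of the intersection for which $M(\sigma)\setminus M(\pi)$ is a prescribed set of size $g$. For such $\sigma$, membership in both balls means $a(\sigma),b(\sigma)\ge k$. Apply Lemma \ref{rook} on $d+g$ points with $Z=0$, and use $\sum_{i\ge k}[X^i](X-1)^a=(-1)^{a-k}\binom{a-1}{k-1}$ for $a\ge k$.
\end{proof}

Thus two permutations have the same polynomial exactly when all their numbers $A_g$ agree. Let $\nu_\pi(s)$ be the number of choices of signs with $\pm c_1\pm\dots\pm c_m=s$. Expanding $\prod(\alpha^{c_i}+\beta^{c_i})$ gives Touchard's expansion
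\begin{equation}\label{touch}
R_\pi=\frac12\sum_s\nu_\pi(s)(uv)^{(d-|s|)/2}C_{|s|}.
\end{equation}
From $\sum_{s\ge1}C_sy^s/s=-\log((1-uy)(1-vy)-xy)$ we obtain, for $s\ge1$,
\[
C_s=u^s+v^s+\sum_{\substack{f\ge1\\a+b+f=s}}\frac sf\binom{a+f-1}{f-1}\binom{b+f-1}{f-1}u^av^bx^f.
\]
Consider the coefficient of $u^av^bx^f$ in $(uv)^{(d-s)/2}C_s$, where now $a+b+f=d$ and $s\ge0$. If $f=0$, it is at most $2$, and it vanishes unless $s=|a-b|$. If $f\ge1$, it vanishes for $s<d-2\min(a,b)$, and otherwise it equals
\begin{equation}\label{Q}
Q_{a,b}(s):=\frac{s}{4^{f-1}f!\,(f-1)!}\prod_{l=1}^{f-1}\big(s^2-(d-2a-2l)^2\big).
\end{equation}

\begin{lem}\label{pte}
Let $h_0\ge1$. Let $b_1,\dots,b_l$ and $b'_1,\dots,b'_l$ be integers at least $2$ with equal power sums for the exponents $1,\dots,2h_0-1$. Let $\Sigma$ be their common sum, and suppose that $d-h_0>2\Sigma$. Then the types $(b_1,\dots,b_l,d-\Sigma)$ and $(b'_1,\dots,b'_l,d-\Sigma)$ have the same polynomial whenever $h\le h_0$.
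\end{lem}

\begin{proof}
For every $g\ge0$ we have $k\ge d-r>\Sigma$. So \eqref{A} applies, and it involves only pairs $a,b>\Sigma$ with $f=d-a-b\le h_0$. Every signed sum satisfies $|s|\ge d-2\Sigma>d-2\min(a,b)$. Hence $R_{a,b}=0$ if $f=0$, and otherwise
\[
R_{a,b}=\sum_{I\subseteq\{1,\dots,l\}}Q_{a,b}\Big(d-2\sum_{i\in I}b_i\Big).
\]
This is a symmetric polynomial in $b_1,\dots,b_l$ of degree at most $2h_0-1$, so it is determined by the given power sums.
\end{proof}

\begin{exm}
The sets $\{2,7,8,18,19,24\}$ and $\{3,4,12,14,22,23\}$ form a classical Prouhet--Tarry--Escott solution of degree $5$. Adjoin a cycle of length $83$ to each, so that $d=161$. The two resulting types have the same polynomial for $r=82$. It is linear with slope $A_1=R_{80,80}=64\cdot83$. Thus non-constant polynomials can be repeated.
\end{exm}

\noindent\textbf{Proof of Theorem \ref{poly}(ii)}:
We use the standard pigeonhole argument for equal power sums. Put $l=\lfloor\sqrt d/3\rfloor$ and $h_0=\lfloor d^{1/4}/(3\sqrt{\log d})\rfloor$. The set $\{2,\dots,2l+1\}$ has at least $2^l$ subsets of size $l$. Their vectors of power sums with exponents $1,\dots,2h_0-1$ take at most
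\[
\prod_{i=1}^{2h_0-1}(2l+1)^{i+1}\le(2l+1)^{3h_0^2}\le\exp(\sqrt d/6)<2^l
\]
values. So two different subsets have the same vector. Their sum is at most $3l^2\le d/3$, and Lemma \ref{pte} applies.
\qed

\medskip
For part (i), put $H:=\kappa\sqrt{d\log d}$, where $\kappa\ge1$ is a sufficiently large absolute constant and $d$ is large in terms of $\kappa$. \emph{In the next four lemmas we assume that $h\ge H$ and that $\pi,\pi'$ are non-conjugate with the same polynomial.} We use $\lambda,\lambda',N,j$ from Section 2, and write $m,m'$ for the numbers of non-trivial cycles of $\pi,\pi'$. Put
\[
w:=d-2j,\qquad\delta:=\nu_\pi-\nu_{\pi'},\qquad T:=2^m+2^{m'}\ge\sum_s|\delta(s)|.
\]
Let
\[
P(\zeta):=\prod_i(1+\zeta^{c_i})=\sum_s\nu_\pi(s)\zeta^{(d-s)/2},
\]
and define $P'$, $P_\lambda$, $P_{\lambda'}$ by the same product over the non-trivial cycles of $\pi'$ and the parts of $\lambda$ and $\lambda'$. The lowest term of $P-P'$ has degree $j$. Hence $\delta(w)\ne0$, and $\delta(s)=0$ for $|s|>w$.

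\begin{lem}\label{span}
We have $w>H/14$.
\end{lem}

\begin{proof}
Suppose not. Then $\min(d,h)\ge13w+6$. The integers $k$ with $\max(1,d-r)\le k\le j$ therefore give at least $(\min(d,h)-w)/2\ge6w+3$ consecutive values of $g=k+r-d\ge0$.

By \eqref{touch}, $R_\pi-R_{\pi'}=(uv)^j\sum\varepsilon_{a,b}u^av^bx^{w-a-b}$ with $\varepsilon_{0,0}=\delta(w)\ne0$. For these values of $g$, \eqref{A} gives
\[
\sum_{a+b\le w}(-1)^{a+b}\varepsilon_{a,b}\binom{j+a-1}{k-1}\binom{j+b-1}{k-1}\Lambda(w-a-b,g)=0.
\]
Multiply by $((k-1)!\,(j+w-k)!)^2$. The two binomial coefficients become polynomials in $g$ of degrees $w-a$ and $w-b$. Next, $\Lambda(e,g)=\sum_i\binom eiD_{g+i}$ and $D_{g+1}=(g+1)D_g+(-1)^{g+1}$. So $\Lambda(e,g)$ is $D_g$ times a monic polynomial in $g$ of degree $e$, plus $(-1)^g$ times a polynomial of degree at most $e$. Putting $y_g=(-1)^gD_g$, we obtain
\[
y_g\,p_0(g)=p_1(g),\qquad\deg p_0=3w,\quad\deg p_1\le3w.
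\]
Here $p_0\ne0$, because only $a=b=0$ contributes to its term of degree $3w$.

Since $y_{g+1}+(g+1)y_g=1$, the equation
\[
p_1(g+1)p_0(g)+(g+1)p_1(g)p_0(g+1)=p_0(g)p_0(g+1)
\]
holds for $6w+2$ values of $g$. Its degree is at most $6w+1$, so it holds identically. The rational function $y=p_1/p_0$ thus satisfies $y(z+1)+(z+1)y(z)=1$. No polynomial does so. If $z_0$ is a pole of $y$ with least real part, then the left side has a pole at $z_0-1$, a contradiction.
\end{proof}

The next lemma shows that the numbers $A_g$ are perturbed odd moments of the signed sums.

\begin{lem}\label{moment}
Let $1\le e\le H/2$ with $e\equiv d\pmod2$. Put $g=(h-e)/2$ and $\Delta=e^2(e+16d/H)$. There are $\gamma>0$, numbers $\tau_l$ with $|\tau_l|\le\Delta^l$, and a function $\theta$ with $|\theta(s)|\le2\Delta^e$, all depending only on $d,r,e$, such that
\[
\gamma A_g(\pi)=\sum_s\nu_\pi(s)\Big(|s|^{2e-1}+\sum_{l=1}^{e-1}\tau_l|s|^{2e-1-2l}+\theta(s)\Big),
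\]
and likewise for $\pi'$.
\end{lem}

\begin{proof}
Here $k=(d-e)/2\ge1$ and $g\ge H/4$, so $\Delta\ge e^3+4e^2d/g$. Substitute \eqref{touch} into \eqref{A}, and multiply by $\gamma=2\cdot4^{e-1}e!\,(e-1)!/\Lambda(e,g)$. Group the pairs $(a,b)$ by $i=a+b-2k$, so that $f=e-i$. For given $i$, the products of the two binomial coefficients in \eqref{A} add up to $\binom{2k+i-1}{i}\le d^i$. Also $\Lambda(e-i,g)\le g^{-i}\Lambda(e,g)$.

First use the polynomial \eqref{Q} at every $|s|$, and omit the terms with $f=0$. The terms with given $i$ are then monic odd polynomials in $|s|$ of degree $2f-1$, multiplied by scalars whose absolute values add up to at most $(4e^2d/g)^i$. For $i=0$ the scalar is $1$. Since $a,b\ge k$, all roots of \eqref{Q} have modulus at most $e$. So the coefficient of $|s|^{2f-1-2l}$ in each monic polynomial has modulus at most $e^{3l}$. The absolute values of all contributions to $|s|^{2e-1-2l}$ therefore add up to at most
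\[
\sum_{i\le l}(4e^2d/g)^ie^{3(l-i)}\le\Delta^l.
\]
This defines and bounds $\tau_l$.

The expression obtained is exact for $|s|>e$. For $|s|\le e$ we must remove some of the polynomial terms, whose total modulus is at most $\sum_{l<e}\Delta^le^{2e-1-2l}\le\Delta^e$. We must also restore the terms with $f=0$, whose total modulus is at most $2\cdot4^{e-1}e!\,(e-1)!\,(d/g)^e\le\Delta^e$. These corrections form $\theta(s)$.
\end{proof}

Define
\[
G(z):=\sum_s\delta(s)\cosh(sz),\qquad\bar G(z):=\sum_s|\delta(s)|\cosh(sz),
\]
and define the power series $\phi$ by $\log(P/P')=\zeta^j\phi(\zeta)$. Then $\phi(0)\ge1$, and all coefficients of $\phi$ have modulus at most $m+m'\le d$.

\begin{lem}\label{growth}
There is a continuous increasing convex function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ and $\psi(2z)\le4\psi(z)$, and with $wz^2/3\le\psi(z)\le dz$ for $z\le1$, such that for $z>0$ and $\zeta=\exp(-2z)$,
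\[
\bar G(z)\le dT\exp\psi(z),\qquad|G(z)|\ge d^{-6}T\min\{1,|\phi(\zeta)|\}\exp\psi(z).
\]
\end{lem}

\begin{proof}
We first compare $m$ and $m'$. Apply Lemma \ref{moment} with the value $e\in\{2,3\}$ of the right parity, so that $\Delta=O(\sqrt d)$. Put $\mu_i=\sum_s\nu_\pi(s)|s|^i$. The mean of $s^2$ over all choices of signs is $\sum c_i^2\ge d$. Hence $\mu_{i+2}\ge d\mu_i$ by Chebyshev's sum inequality, and $\mu_{2e-1}\ge2^md^{e-1/2}$ by the power mean inequality. It follows that $\gamma A_g(\pi)=(1+o(1))\mu_{2e-1}$, and so
\[
2^m\le\gamma A_g(\pi)\le2^{m+1}d^5.
\]
The same holds for $\pi'$. Therefore $2^{|m-m'|}\le2d^5$ and $2^{\min(m,m')}\ge8d^{-6}T$.

In each of $\lambda,\lambda'$, subtract $j$ from two parts, or $2j$ from the only part. This changes the lists of non-trivial cycle lengths into lists $(\hat c_i)$ and $(\hat c'_i)$ of non-negative integers, each with sum $w$. Put
\[
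\psi(z):=\max\Big\{\sum_i\log\cosh(\hat c_iz),\ \sum_i\log\cosh(\hat c'_iz)\Big\}.
\]
The stated properties of $\psi$ follow from the convexity of $\log\cosh$ and from the inequalities $\cosh2y\le\cosh^4y$, $\log\cosh y\le y$ for $y\ge0$, and $\log\cosh(cz)\ge c\log\cosh z\ge cz^2/3$ for integers $c\ge0$ and $0\le z\le1$.

For $0\le a\le c$, the ratio $\exp(-az)\cosh(cz)/\cosh((c-a)z)$ lies in $[1/2,1]$. Since $\exp(dz)P(\zeta)=\prod2\cosh(c_iz)$, we get
\begin{equation}\label{sand}
\frac14\le\frac{\zeta^j\exp(dz)P(\zeta)}{2^m\prod_i\cosh(\hat c_iz)}\le1,
\end{equation}
and likewise for $P'$.

Let $P_0=P/P_\lambda=P'/P_{\lambda'}$. The coefficients of $P-P'$ are bounded in modulus by those of $P_0((P_\lambda-1)+(P_{\lambda'}-1))$. For $0<\zeta<1$ we have $P_\lambda-1\le P_\lambda\log P_\lambda\le d\zeta^jP_\lambda$, and similarly for $\lambda'$. As $\delta$ is even, this gives $\bar G(z)\le d\zeta^j\exp(dz)(P+P')$. The first inequality now follows from \eqref{sand}. For the second, combine \eqref{sand} with
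\[
|G(z)|=\exp(dz)|P-P'|\ge\tfrac12\exp(dz)\max(P,P')\min\{1,\zeta^j|\phi(\zeta)|\}.\qedhere
\]
\end{proof}

Lemma \ref{moment} controls only every second odd moment. We recover the others by comparing $\sinh$ with $\sin$ on a circle.

\begin{lem}\label{circle}
Let $J=\lceil3\psi(\rho)\rceil$, and suppose that
\begin{equation}\label{cond}
1/d\le\rho\le1,\qquad J\le H/2,\qquad\rho^2(J+16d/H)\le1/45.
\end{equation}
Then $|G(\rho)|\le d^4T\exp(3\psi(\rho)/4)$.
\end{lem}

\begin{proof}
For $e\ge1$ put
\[
y_e:=\frac{\rho^{2e-1}}{(2e-1)!}\sum_s\delta(s)|s|^{2e-1}.
\]
Then $|y_e|\le2^{1-2e}\bar G(2\rho)$. By Lemma \ref{growth} and the inequality $3\log4>4$,
\begin{equation}\label{tail}
\sum_{e>J}|y_e|\le4^{-J}dT\exp(4\psi(\rho))\le dT.
\end{equation}
Let $e\le J$ with $e\equiv d\pmod2$. In Lemma \ref{moment} we have $\Delta\rho^2\le e^2/45$. Also $(2e-1)!/(2e-1-i)!\ge(e/3)^i$ for $0\le i\le2e-1$. The equality $A_g(\pi)=A_g(\pi')$ therefore gives
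\[
|y_e|\le\sum_{l=1}^{e-1}5^{-l}|y_{e-l}|+\frac{2e\,5^{-e}}{3\rho}T\le\sum_{l=1}^{e-1}5^{-l}|y_{e-l}|+dT.
\]
Let $y^*$ be obtained from the sequence $y$ by replacing the terms with $e\not\equiv d\pmod2$ by zero. In the $\ell^2$-norm, the last inequality and \eqref{tail} yield
\begin{equation}\label{half}
\|y^*\|\le\tfrac14\|y\|+(J+1)dT.
\end{equation}

Now put
\[
G_1(z)=\sum_s\delta(s)\sinh(|s|z)=\sum_ey_e(z/\rho)^{2e-1},\qquad G_2(z)=\sum_s\delta(s)\sin(|s|z).
\]
The function $G^*(z)=\sum_ey^*_e(z/\rho)^{2e-1}$ equals $(G_1\pm G_2)/2$ for one choice of sign. We have $|G_1(z)|\le\bar G(\operatorname{Re}z)$ and $|G_2(z)|\le\bar G(\operatorname{Im}z)$. On the circle $|z|=\rho$, one of $|\operatorname{Re}z|$ and $|\operatorname{Im}z|$ is at most $3\rho/4$. In either case,
\[
|G_1(z)|\le2|G^*(z)|+\bar G(3\rho/4).
\]
Parseval's identity gives $\|y\|\le2\|y^*\|+\bar G(3\rho/4)$. With \eqref{half}, Lemma \ref{growth} and the convexity of $\psi$, this gives
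\[
\|y\|\le4(J+1)dT+2dT\exp(3\psi(\rho)/4).
\]
Finally $|G(\rho)-G_1(\rho)|=|\sum_s\delta(s)\exp(-|s|\rho)|\le T$. So $|G(\rho)|\le T+J\|y\|+dT$ by \eqref{tail}, and the result follows because $J\le d$.
\end{proof}

We also need \cite[Theorem 5.1]{BEK}, which states the following. There are absolute constants $\kappa_1,\kappa_2>0$ such that, if $f$ is analytic in the open unit disk with $|f(\zeta)|\le1/(1-|\zeta|)$, and $0<a\le1$, then
\[
|f(0)|^{\kappa_1/a}\le\exp(\kappa_2/a)\sup_{1-a\le\zeta<1}|f(\zeta)|.
\]
For $0<\eta\le1/2$, apply it to $f(\zeta)=\phi(\exp(-2\eta)\zeta)/d$ with $a=1-\exp(-2\eta)\ge\eta$. We obtain an absolute constant $\kappa_0\ge10$ such that
\begin{equation}\label{bek}
\max_{\eta\le\rho\le2\eta}|\phi(\exp(-2\rho))|\ge d^{-\kappa_0/\eta}.
\end{equation}

\medskip
\noindent\textbf{Proof of Theorem \ref{poly}(i)}:
Suppose that $\pi,\pi'$ are as above. By Lemmas \ref{growth} and \ref{circle}, every $\rho$ satisfying \eqref{cond} also satisfies
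\begin{equation}\label{contra}
\exp(\psi(\rho)/4)\min\{1,|\phi(\zeta)|\}\le d^{10},\qquad\zeta=\exp(-2\rho).
\end{equation}
We find such a $\rho$ for which \eqref{contra} fails.

\smallskip\noindent\emph{Case 1: $j>d/3$.}
By Lemma \ref{span}, $\psi(1)>H/42$, so there is $\rho<1$ with $\psi(\rho)=60\log d$. Then $\rho\ge1/d$, $J=O(\log d)$ and $\rho^2\le2520(\log d)/H$. Thus $\rho^2(J+16d/H)\le40320/\kappa^2+o(1)$, and \eqref{cond} holds if $\kappa$ is large.

In this case $\lambda=(j,N-j)$, and $\lambda'$ is either $(N)$ or $(j',N-j')$ with $j<j'\le N/2$. Accordingly $P_\lambda-P_{\lambda'}$ equals
\[
\zeta^j+\zeta^{N-j}\qquad\text{or}\qquad\zeta^j(1-\zeta^{j'-j})(1-\zeta^{N-j-j'}).
\]
Both are at least $\zeta^j(1-\zeta)^2$. Since $\log(P_\lambda/P_{\lambda'})\ge(P_\lambda-P_{\lambda'})/P_\lambda$ and $P_\lambda\le4$, we get $\phi(\zeta)\ge(1-\zeta)^2/4\ge d^{-3}$. The left side of \eqref{contra} is then at least $d^{12}$, a contradiction.

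\smallskip\noindent\emph{Case 2: $j\le d/3$.}
Now $w\ge d/3$, so $dz^2/9\le\psi(z)\le dz$ on $[0,1]$. Choose $\eta$ with $\eta\psi(\eta)=8\kappa_0\log d$. Then
\[
\Big(\frac{\log d}{d}\Big)^{1/2}\le\eta=O\Big(\Big(\frac{\log d}{d}\Big)^{1/3}\Big).
\]
Let $\rho\in[\eta,2\eta]$ attain the maximum in \eqref{bek}. We have
\[
J\le12\psi(\eta)+1=O(\eta^{-1}\log d)=O(\sqrt{d\log d}),
\]
with constants independent of $\kappa$. Hence $J\le H/2$ if $\kappa$ is large. Both $\rho^2J=O(\eta\log d)$ and $\rho^2d/H$ tend to $0$, so \eqref{cond} holds. By \eqref{bek}, the left side of \eqref{contra} is at least $d^{2\kappa_0/\eta}d^{-\kappa_0/\eta}\ge d^{20}$, a contradiction.
\qed

\begin{rem}
Let $r(d)$ be the least radius from which on the polynomials separate the cycle types with exactly $d$ moved points. Theorem \ref{poly} gives $r(d)\sim d/2$ and
\[
d^{1/4-o(1)}\le r(d)-d/2\le d^{1/2+o(1)}.
\]
We have not determined the exact order of this second term.
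\end{rem}

\end{document}
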